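# Joint Tails for Normalizing Flows: Uniform Relative Accuracy Holds Exactly for Exponential Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow can be given heavy marginal tails through its base distribution or through a final elementwise layer. We ask whether a finite flow can get the whole joint tail right, so that the ratio of model to target density lies in $[e^{-\varepsilon},e^{\varepsilon}]$ throughout $\mathbb R^d$. We prove that this is achieved by a Laplace base, finitely many ReLU layers and a final exponential layer, and we characterise the continuous targets for which it holds. They include the multivariate Student distributions and power laws with any positive continuous angular density. Under a Lipschitz condition, $O(\varepsilon^{-d}\log^{2d}(1/\varepsilon))$ single-neuron layers suffice. We also prove that the choice of base is forced. Suppose $d\ge2$ and the base has independent components whose log densities are eventually convex or concave. Then the best log ratio error for these power laws is zero if the base has exponential tails and infinite otherwise, whatever final elementwise layer is used. In particular, Gaussian and Student bases both fail.

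**Keywords:** normalizing flows, multivariate extremes, tail dependence, universality, relative error

## 1 Introduction

Many normalizing flows (NFs) for heavy tailed data generate samples of the form

$$x=H(T(z)). \tag{1}$$

Here $z$ is drawn from a base density, the **body** $T$ is an invertible neural network, and the **marginal layer** $H$ acts on each coordinate separately. Tail adaptive flows use a Student base and omit $H$. The tail transform flow (TTF) of Hickling and Prangle (2024) uses a Gaussian base and creates heavy tails in $H$, so the network never receives heavy tailed input.

The theory for TTF has two parts. A finite flow can produce any marginal tail weight, and flows of growing capacity can converge weakly to any target. Neither part controls the relative error for a rare joint event, such as several assets crashing together. Hickling and Prangle list tail dependence as a direction for future work.

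We study a guarantee which covers all such events at once: a single finite flow should give **every** event its correct probability, up to a factor $e^{\pm\varepsilon}$. Approximation on growing compact sets cannot deliver this. Outside any compact set there remain events of every degree of rarity, and finitely many parameters must describe them all.

Our contributions are as follows.

- We prove that the guarantee is attained by a Laplace base, a finite ReLU body and a fixed exponential marginal layer. We identify exactly which continuous targets can be reached (Theorem 4).
- For Lipschitz power law targets, we bound the number of layers by a polynomial in $1/\varepsilon$ (Theorem 5).
- We prove that, under a mild regularity condition, the base must have exponential tails. With any other independent base, the log density ratio to a multivariate Student target is unbounded for every piecewise linear body and every marginal layer (Theorem 6).

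Related work is discussed next. Section 2 gives definitions, Section 3 states the results, Section 4 applies them and Section 5 concludes. The proofs are in the appendices.

### 1.1 Related Work

#### 1.1.1 Theory

Universality of NFs is usually proved for weak convergence or an averaged criterion (Huang et al., 2018; Teshima et al., 2020; Draxler et al., 2024). For the single-neuron ReLU layers used here, Ruiz-Balet and Zuazua (2024) prove universality in total variation. Álvarez-López et al. (2026) extend this to general families of layers, and point out that total variation only controls absolute errors for rare events.

The closest universality theorem is that of Álvarez-López et al. (2025), who obtain Kullback–Leibler approximation when the base dominates the tails of the target. Their Remark 1.7 notes that the method does not reach the Rényi divergence of order infinity. We control that divergence in both directions at once. We know of no earlier theorem doing so on $\mathbb R^d$ for finite flows and a nonparametric class of tail dependent targets.

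#### 1.1.2 Heavy Tailed Base Distributions

Jaini et al. (2020) show that Lipschitz maps preserve light tails, and propose a Student base. Liang et al. (2022) and Laszkiewicz et al. (2022) let its degrees of freedom vary between coordinates. Lafon et al. (2023) prove that a ReLU network with i.i.d. heavy tailed input has a discrete angular measure. This is the closest precedent for our negative result, which also covers light tailed bases and an arbitrary marginal layer.

#### 1.1.3 Other Methods

The parts of our architecture have appeared before. Marginal layers are used by TTF and by COMET flows (McDonald et al., 2022). Hickling and Prangle (2024, Appendix C.2) remark that a Laplace base should give COMET flows Fréchet marginal tails. Pachebat (2026) uses the same signed logarithm as we do, with Gaussian noise, for flow matching.

Other methods model threshold exceedances by generating size and direction separately (Lafon et al., 2023; Hu and Castro-Camilo, 2025). For a model of this kind, Gupta and Deo (2026) prove that the uniform relative error vanishes asymptotically in the tail. Our guarantee concerns one ordinary flow of finite size, on the whole space and with no threshold.

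Piecewise linear log densities are used in geometric extremes (Campbell and Wadsworth, 2024) and in tropical sampling (Borinsky, 2020; Borinsky et al., 2022). The latter matches certain rational densities up to a constant factor by sampling cone by cone. Our Lemma 14 uses a similar decomposition into cones.

## 2 Background

Throughout, $d\ge2$, $t_+=\max(t,0)$, $\|\cdot\|$ is the maximum norm, and $e_1,\dots,e_d$ is the standard basis.

### 2.1 Normalizing Flows

A continuous map is **piecewise linear** (PL) if its domain is a union of finitely many polyhedra on each of which it is affine. Every finite ReLU network is PL. The inverse of a PL homeomorphism is PL. We use the ReLU version of the planar layers of Rezende and Mohamed (2015).

**Definition 1.** A **planar layer** is a map $z\mapsto z+u\,(w\cdot z+c)_+$ with $u,w\in\mathbb R^d$, $c\in\mathbb R$ and $1+u\cdot w>0$. A **planar flow** is a finite composition of planar layers and invertible affine maps. Its **size** is the number of planar layers.

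Replacing $u$ by $-u/(1+u\cdot w)$ inverts a planar layer. So planar flows form a group, and inversion preserves size. In suitable affine coordinates, a planar layer is either a leaky ReLU on one coordinate or an additive coupling with one hidden unit. Our positive results therefore apply to any architecture containing these two layers and invertible affine layers.

A marginal layer is a map $H(y)=(h_1(y_1),\dots,h_d(y_d))$, where each $h_j$ is a $C^1$ bijection of $\mathbb R$ with $h_j'>0$. We write $q_{g,T,H}$ for the density of (1) when $z$ has density $g$. The standard Laplace density is $g_0(z)=2^{-d}e^{-\|z\|_1}$.

### 2.2 Relative Error

For positive densities, let

$$\Delta(p,q)=\operatorname*{ess\,sup}_{x\in\mathbb R^d}|\log p(x)-\log q(x)|.$$

This satisfies the triangle inequality and is unchanged by a common change of variables. The bound $\Delta(p,q)\le\varepsilon$ holds exactly when the corresponding distributions satisfy

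$$e^{-\varepsilon}P(A)\le Q(A)\le e^{\varepsilon}P(A)\quad\text{for every Borel set }A. \tag{2}$$

### 2.3 Extreme Value Theory

**Definition 2.** A density $p$ is a **regular power law** of index $\nu>0$ if

$$p(x)=(1+\|x\|)^{-\nu-d}\,f\!\left(\frac{x}{1+\|x\|}\right),$$

where the **profile** $f$ is positive and continuous on the closed cube $[-1,1]^d$.

Such a distribution is multivariate regularly varying. The law of $X/\|X\|$ given $\|X\|>r$ converges as $r\to\infty$ to the **angular measure**, which determines the tail dependence. Its density is proportional to $f$ on the boundary of the cube, so every positive continuous angular density occurs.

## 3 Methods and Theory

### 3.1 Splitting the TTF Transformation

With zero location and unit scale, the TTF transformation is

$$R(z)=\frac{s}{\lambda_s}\left[\operatorname{erfc}(|z|/\sqrt2)^{-\lambda_s}-1\right],\qquad s=\operatorname{sign}(z).$$

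It factorises as $R(z)=\lambda_s^{-1}E(\lambda_sR_0(z))$, where

$$R_0(z)=-s\log\operatorname{erfc}(|z|/\sqrt2),\qquad E(y)=\operatorname{sign}(y)\,(e^{|y|}-1).$$

The map $R_0$ turns a Gaussian into a Laplace variable, and $E$ turns exponential tails into power tails. TTF places the network before both maps. A heavy tailed base in effect places it after both. We place it **between** them, which amounts to

$$x=E(T(z)),\qquad z\sim g_0,$$

with $E$ applied coordinatewise. The tail weights are carried by the slopes of $T$. As in TTF, the network only receives light tailed input.

### 3.2 Universality

**Definition 3.** A positive density $p$ is **tropical** if $\log p(E(y))$ is a uniform limit on $\mathbb R^d$ of PL functions of $y$.

**Theorem 4.** *Let $g=g_0$, or let $g$ be any density whose logarithm is a uniform limit of PL functions. For a positive continuous density $p$, the following are equivalent.*

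1. *$p$ is tropical.*
2. *For every $\varepsilon>0$ there is a planar flow $T$ with $\Delta(p,q_{g,T,E})\le\varepsilon$.*
3. *For every $\varepsilon>0$ there is a PL homeomorphism $T$ with $\Delta(p,q_{g,T,E})\le\varepsilon$.*

*Every regular power law is tropical.*

So whenever unconstrained ReLU networks can uniformly approximate the log density in logarithmic coordinates, a flow can do the same, with exact sampling and exact normalisation.

**Theorem 5.** *Let $p$ be a regular power law with Lipschitz profile. There is a constant $C_p$ such that, for every $\varepsilon\in(0,1/2]$, some planar flow $T$ of size at most*

$$C_p\,\varepsilon^{-d}\log^{2d}(1/\varepsilon)$$

*satisfies $\Delta(p,q_{g_0,T,E})\le\varepsilon$.*

For comparison, a grid resolving a Lipschitz function to accuracy $\varepsilon$ on a bounded cube has order $\varepsilon^{-d}$ cells. Our bound for the whole space exceeds this count by a logarithmic factor.

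The proof, in Appendix B, has two stages. The first matches the decay rate exactly in every direction while keeping the Jacobian continuous, which leaves a bounded log density ratio. The second removes this remainder by triangular transport. The main work is to show that these maps and their Jacobians can be approximated uniformly on $\mathbb R^d$ by finitely many layers.

### 3.3 Choice of Base Distribution

Call $g(z)=\prod_ke^{-U_k(z_k)}$ a **standard base** if each $U_k$ is continuous and each of $U_k(t)$, $U_k(-t)$ is convex or concave for large $t$. This allows any combination of Gaussian, Student, generalised normal, Laplace and logistic components. We say $g$ has **exponential tails** if there are $\alpha_k^\pm>0$ such that every $U_k(\pm t)-\alpha_k^\pm t$ has a finite limit as $t\to\infty$.

**Theorem 6.** *Let $g$ be a standard base and $p$ any regular power law on $\mathbb R^d$, $d\ge2$. Taking the infimum over all PL homeomorphisms $T$ and all marginal layers $H$,*

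$$\inf_{T,H}\Delta(p,q_{g,T,H})=\begin{cases}0&\text{if $g$ has exponential tails,}\\ \infty&\text{otherwise.}\end{cases}$$

In one dimension a marginal layer alone can fit the target exactly, so the obstruction comes entirely from dependence. It is sharp: even base tails proportional to $|z|^\beta e^{-|z|}$ fail when $\beta\ne0$. The logistic base is a smooth choice which succeeds.

Informally, far from the origin a finite ReLU network can place fine detail only in strips of constant width. A displacement of constant size changes a Gaussian density there by an unbounded factor, and a Student density by a factor tending to one. It changes an exponential density by a constant factor, which the network can tune.

For the two most common bases, spline layers (Durkan et al., 2019) do not remove the obstruction.

**Proposition 7.** *Let $p$ be a regular power law and let $g$ be standard Gaussian or a product of Student densities. Let $T$ be a finite composition of PL homeomorphisms and coupling or autoregressive spline layers. Assume the splines equal the identity outside a fixed interval and have uniformly bounded log derivatives. Then $\Delta(p,q_{g,T,H})=\infty$ for every marginal layer $H$.*

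Appendix C proves both results.

### 3.4 Targets with a Gauge Function

A weaker guarantee holds under the usual assumption of geometric extremes (Nolde and Wadsworth, 2022).

**Corollary 8.** *Let $X\sim p$, and suppose $E^{-1}(X)$ has a positive continuous density $\rho$. Suppose $-r^{-1}\log\rho(ry)$ converges as $r\to\infty$, uniformly on $\|y\|=1$, to a positive function $\gamma(y)$. Then for every $\varepsilon>0$ there is a planar flow $T$ such that, almost everywhere,*

$$|\log p(x)-\log q_{g_0,T,E}(x)|\le\varepsilon\,[1+\log(1+\|x\|)].$$

This covers, for instance, regular power laws multiplied by a positive continuous slowly varying function of $\|x\|$.

## 4 Examples

**Tail dependence.** A multivariate Student density, with any location and nonsingular scale matrix, is a regular power law with Lipschitz profile. By (2), the flow of Theorem 5 reproduces every conditional probability within a factor $e^{\pm2\varepsilon}$. This includes $\Pr(X_2>r\mid X_1>r)$ and the law of $X/\|X\|$ given $\|X\|>r$, for all $r$ simultaneously. Theorem 4 gives the same conclusion for any positive continuous angular density. Changing the marginal layer extends it to these copulas with any positive continuous marginal densities.

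**Unequal tail weights.** Tropical densities are closed under normalised products and under joining independent blocks. They are closed under finite mixtures, since $\log(1+e^t)$ is a uniform limit of PL functions. They are also preserved by coordinatewise $C^1$ diffeomorphisms of $y=E^{-1}(x)$ which are affine near $\pm\infty$. Hence each of the $2d$ marginal tails can have its own weight.

**Variational inference.** The posterior for a location vector under a Student prior and a multivariate Student likelihood is a normalised product of Student densities, so it is tropical. Theorem 4 gives a flow whose importance weights lie in $[e^{-\varepsilon},e^\varepsilon]$. The effective sample size of $n$ draws is then at least $e^{-2\varepsilon}n$, almost surely.

## 5 Conclusion

A finite flow with light tailed network inputs can approximate a heavy tailed distribution, including its tail dependence, in uniform relative error. For ReLU bodies and standard bases, this is possible exactly when the base has exponential tails. In terms of TTF, it suffices to move the network into the middle of the tail transformation.

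### 5.1 Limitations and Future Work

These are approximation results, and we have not studied training. A finite value of $\Delta$ requires exactly correct tail exponents, so a fitted model should only be expected to be accurate over a finite range. Conversely, $\Delta=\infty$ is compatible with a good average likelihood.

We do not prove that the size bound is optimal. The negative results do not cover dependent bases or affine layers with input-dependent scales. Finally, a target with a ridge of constant width in the original coordinates, such as the synthetic example of Hickling and Prangle, is not tropical. Its log density is not uniformly continuous in logarithmic coordinates.

## Appendix A. Piecewise Linear Maps

### A.1 Background

The **cells** of a finite set of hyperplanes are the connected components of its complement. The **complexity** of a PL function $f$ is the least number of hyperplanes such that $f$ is affine on each cell. Write these hyperplanes as $\{\zeta_i=0\}$ with $\zeta_i$ affine. For large $A$, the function $f+A\sum_i|\zeta_i|$ is convex, since its slope jumps upwards across every facet. Hence

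$$f=\max_i\alpha_i-\max_j\beta_j=\max_i\min_j(\alpha_i-\beta_j), \tag{3}$$

with affine $\alpha_i,\beta_j$ whose number is bounded in terms of the complexity. We use two consequences, which apply to maps componentwise.

**(P1)** The limit $f_\infty(y)=\lim_{r\to\infty}f(ry)/r$ is PL and positively homogeneous, and $f-f_\infty$ is bounded. To see this, delete the constant terms in (3).

**(P2)** Given $y^0,e,e'\in\mathbb R^d$, there are $a',c,t_0,C$ such that, with $a=f_\infty(e)$,

$$f(y^0+se+te')=sa+ta'+c\qquad\text{for }t\ge t_0,\ s\ge Ct.$$

Indeed, in this region each maximum in the first form of (3) is attained by the term whose coefficients of $(s,t,1)$ are lexicographically largest.

### A.2 Lemmas

Write $y=(y',y_d)$ and call $e_d$ the vertical direction. The **shear** by $f$ is the map $y\mapsto(y',y_d+f(y'))$.

**Lemma 9.** *The shear by a PL function $f$ is a planar flow, of size bounded in terms of $d$ and the complexity of $f$.*

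**Proof.** Composing shears adds their functions, and conjugating by a scaling of $y_d$ multiplies the function by a constant. So by (3) we may assume $f=\max(\alpha_0,\dots,\alpha_m)$.

We first reduce to affinely independent gradients, following Wang and Sun (2005) and Koutschan et al. (2023). If the gradients are affinely dependent, there are disjoint nonempty index sets $I,I'$ such that a convex combination of the $\alpha_i$ over $I$ differs by a constant from one over $I'$. After possibly swapping the sets, $\min_{i\in I}\alpha_i\le M:=\max_{i\notin I}\alpha_i$ everywhere. Inclusion–exclusion gives

$$M=\min_{i\in I}\max(M,\alpha_i)=\sum_{\emptyset\ne B\subseteq I}(-1)^{|B|+1}\max\Big(M,\max_{i\in B}\alpha_i\Big).$$

The term $B=I$ is $\pm f$. Thus $f$ is a linear combination of maxima with fewer terms, and we can repeat.

If the gradients are affinely independent, subtract $\alpha_0$ and change coordinates affinely, so that $f=\max(0,y_1,\dots,y_m)$ with $m<d$. Now

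$$f=(y_1)_++\max\big(0,\,y_2-(y_1)_+,\dots,y_m-(y_1)_+\big).$$

The shear by the first term is a planar layer. The shear by the second is the shear by $\max(0,y_2,\dots,y_m)$, conjugated by the planar layer which subtracts $(y_1)_+$ from $y_2,\dots,y_m$. Induction on $m$ finishes the proof. ∎

Let $\mathcal H$ be a nonempty finite set of nonvertical hyperplanes, that is, graphs of affine functions of $y'$. List its cells as $c_0,\dots,c_{K+1}$, in nondecreasing order of the number of hyperplanes below them. Then $c_0=\{y_d<t_0(y')\}$ for a PL function $t_0$.

For $1\le k\le K$, let $w_k(y')$ be the length of $\{t:(y',t)\in c_k\}$. This is the positive part of the difference between the lowest upper facet function of $c_k$ and its highest lower facet function. So $t_0$ and $w_k$ are PL, with complexity bounded in terms of the number of facets of the corresponding cell.

**Lemma 10.** *Let $\sigma$ equal a constant $\sigma_k>0$ on each $c_k$, and let*

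$$\varphi(y)=f(y')+\int_{t_0(y')}^{y_d}\sigma(y',t)\,dt.$$

*Then $y\mapsto(y',\varphi(y))$ is a composition of $K+1$ planar layers, a linear map, the shear by $f$, and $2K+1$ shears by multiples of $t_0,w_1,\dots,w_K$.*

**Proof.** Put $t_k=t_0+w_1+\dots+w_k$. A vertical line visits cells in the listed order, so it meets $c_k$ in the possibly empty interval $(t_{k-1},t_k)$, for $1\le k\le K$.

Start with $\xi=y_d-t_0$. In round $k=0,\dots,K$, multiply $\xi$ by $\sigma_k/\sigma_{k+1}$ if it is negative, and then subtract $w_{k+1}$ if $k<K$. By induction, at the start of round $k$ the value $\xi$ is strictly increasing in $y_d$ and equals $y_d-t_k$ for $y_d\ge t_k$. So round $k$ multiplies the slope by $\sigma_k/\sigma_{k+1}$ exactly on $\{y_d<t_k\}$.

At the end, $\xi$ has slope $\sigma_k/\sigma_{K+1}$ on $c_k$ and vanishes at $y_d=t_K$. Therefore $\varphi=\sigma_{K+1}\xi+f+\sum_{k=1}^K\sigma_kw_k$. ∎

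**Corollary 11.** *Suppose a PL homeomorphism maps each line parallel to a fixed vector increasingly onto itself. Then it is a planar flow, of size bounded in terms of $d$ and the complexity of its components.*

**Proof.** After a linear change of coordinates, the map is $(y',\varphi(y))$. Take hyperplanes on whose cells $\varphi$ is affine, including $\{y_d=0\}$, and let $\mathcal H$ consist of the nonvertical ones. By continuity of $\varphi$, the derivative $\partial_d\varphi$ does not jump across a vertical facet. It is therefore constant on each cell of $\mathcal H$. Apply Lemma 10 with $f(y')=\varphi(y',t_0(y'))$, and then Lemma 9. ∎

## Appendix B. Universality

### B.1 Saturating Functions

Let $\mathcal B$ be the class of functions $f$ for which there are a constant $C$ and a finite set $\mathcal L$ of linear forms with

$$|f(y)-f(\tilde y)|\le C\sum_{\ell\in\mathcal L}|\tanh\ell(y)-\tanh\ell(\tilde y)|\quad\text{for all }y,\tilde y. \tag{4}$$

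Let $\mathcal D$ be the vector space of sums of a PL function and a member of $\mathcal B$. We use the same symbols in every dimension. Members of $\mathcal B$ are bounded, and members of $\mathcal D$ are Lipschitz.

A member of $\mathcal B$ is a Lipschitz function on a cube, evaluated at $(\tanh\ell(y))_{\ell\in\mathcal L}$. Both that function and $\tanh$ are uniform limits of PL functions. Hence so is every member of $\mathcal D$.

**Lemma 12.**

1. *A Lipschitz function of finitely many members of $\mathcal B$ is in $\mathcal B$.*
2. *If $f\in\mathcal D$ then $\tanh f\in\mathcal B$. Every bounded member of $\mathcal D$ is in $\mathcal B$.*
3. *If $f,f_1,\dots,f_n\in\mathcal D$ then $f(f_1,\dots,f_n)\in\mathcal D$.*
4. *On $\mathbb R$, the class $\mathcal D$ contains $e^{-t_+}$ and every Lipschitz function which is affine near each of $\pm\infty$.*
5. *If $u\in\mathcal B$ and $e\in\mathbb R^d$, then $A_eu(y):=\int_0^\infty \exp(-s)\,u(y+se)\,ds$ is in $\mathcal B$.*

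**Proof.** Statement 1 is immediate from (4).

For 2, the addition formula shows that $\tanh(a+b)$ is a Lipschitz function of $(\tanh a,b)$ when $b$ is bounded. This handles affine $f$. It extends to PL $f$ by (3), since $\tanh$ commutes with maxima and minima. The addition formula then handles all of $\mathcal D$. A bounded $f$ is a Lipschitz function of $\tanh f$.

For 3, the case $f\in\mathcal B$ follows from 1 and 2. For PL $f$, by (3) it suffices to show that $|P+b|\in\mathcal D$ when $P$ is PL and $b\in\mathcal B$. The difference $|P+b|-|P|$ is unchanged if $P$ is truncated at $\pm\sup|b|$. So it is in $\mathcal B$, by 1 and 2.

For 4, note that $e^{-t_+}=(1-\theta_+)/(1+\theta_+)$ with $\theta=\tanh(t/2)$. A function of the second kind is a PL function plus a compactly supported Lipschitz function, and the latter is Lipschitz in $\tanh t$.

For 5, the doubling formula for $\tanh$ lets us halve the forms in (4), at the cost of increasing $C$. So assume $|\ell(e)|\le1/4$ for all $\ell\in\mathcal L$. From $\operatorname{sech}^2(a+t)\le\exp(2|t|)\operatorname{sech}^2a$ we obtain

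$$|\tanh(a+t)-\tanh(\tilde a+t)|\le\exp(2|t|)\,|\tanh a-\tanh\tilde a|.$$

Thus $u(\cdot+se)$ satisfies (4) with constant $C\exp(s/2)$, which is integrable against $\exp(-s)$. ∎

### B.2 Lemmas

We work in the normalizing direction. For a change of variables $S$, let $J_S$ be its absolute Jacobian determinant and put $S^*q=(q\circ S)J_S$. This is the density of $S^{-1}(Z)$ when $Z\sim q$.

Call $S$ **admissible** if, for every small $\delta>0$, there is a planar flow $\tilde S$ of size $O(\delta^{-d}\log^{2d}(1/\delta))$ with

$$\|\tilde S-S\|\le\delta,\qquad|\log J_{\tilde S}-\log J_S|\le\delta\qquad\text{almost everywhere on }\mathbb R^d.$$

**Lemma 13.** *Suppose $\psi=\varphi-y_d$ and $\partial_d\varphi$ are in $\mathcal B$, and $\inf\partial_d\varphi>0$. Then $y\mapsto(y',\varphi(y))$ is admissible.*

**Proof.** Choose $\mathcal L$, containing the form $y_d$, so that (4) holds for both functions. Let $\mathcal L_1$ be the forms with $\ell(e_d)\ne0$ and $\mathcal L_0$ the others. Fix a small $\eta>0$, and a multiple $M$ of $\eta$ in $[\log(1/\eta),\log(1/\eta)+1]$. Let $\mathcal H$ consist of the hyperplanes

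$$\{\ell=n\eta\},\qquad n\in\mathbb Z,\quad|n\eta|\le2M,\quad\ell\in\mathcal L_1\cup(\mathcal L_1+\mathcal L_0).$$

None of these is vertical. They have $O((M/\eta)^d)$ cells. Each cell has $O(1)$ facets, because the hyperplanes have only $O(1)$ directions.

Call a cell **near** if it lies in a slab $|\ell_1|<M$ for some $\ell_1\in\mathcal L_1$. On any other cell, which we call **far**, $|\ell|>M$ for all $\ell\in\mathcal L_1$.

We claim that on a near cell, $\tanh\ell$ oscillates by $O(\eta)$ for every $\ell\in\mathcal L$. If $\ell\in\mathcal L_1$, then $\ell$ varies by at most $\eta$ or stays on one side of $[-2M,2M]$. If $\ell\in\mathcal L_0$, the same is true of $\ell+\ell_1$. Then $\ell$ varies by at most $2\eta$ or stays on one side of $[-M,M]$. This proves the claim.

On each near cell, let $\sigma$ be the value of $\partial_d\varphi$ at some point of the cell. On far cells let $\sigma=1$. Differentiating (4) vertically gives

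$$|\partial_d\varphi-1|\le C'\sum_{\ell\in\mathcal L_1}e^{-2|\ell|}.$$

Near cells occupy length $O(M)$ of any vertical line. Consequently, uniformly in $y$,

$$|\sigma-\partial_d\varphi|=O(\eta)\ \text{ off }\mathcal H,\qquad\int_{\mathbb R}|\sigma-\partial_d\varphi|(y',t)\,dt=O(\eta M). \tag{5}$$

The limit $\psi_-(y')=\lim_{t\to-\infty}\psi(y',t)$ exists and satisfies (4) with $\mathcal L_0$. So it oscillates by $O(\eta)$ on near cells. The cells inside the slab $0<y_d<\eta$ are near, and their lengths $w_k(y')$ sum to $\eta$ for every $y'$. Choose a point $y_{(k)}$ in each of them and put $\tilde\psi=\eta^{-1}\sum_k\psi_-(y_{(k)}')\,w_k$, summing over these cells. Then $|\tilde\psi-\psi_-|=O(\eta)$. Define

$$\tilde\varphi(y)=y_d+\tilde\psi(y')+\int_{-\infty}^{y_d}(\sigma(y',t)-1)\,dt.$$

By (5), $|\tilde\varphi-\varphi|=O(\eta M)$ and $|\log\partial_d\tilde\varphi-\log\partial_d\varphi|=O(\eta)$.

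The bottom cell $c_0$ is far, so $\tilde\varphi$ has the form in Lemma 10 with $f=t_0+\tilde\psi$. Split the shear by $f$ into shears by multiples of $t_0$ and the $w_k$. Each such shear has size $O(1)$ by Lemma 9, so the total size is $O((M/\eta)^d)$. Take $\eta$ to be a small multiple of $\delta/\log(1/\delta)$. ∎

**Lemma 14.** *Let $\rho$ be a density with $\log\rho\in\mathcal D$. Then $\rho=S^*\bar\rho$, where $S$ is admissible and $\bar\rho$ is a density with $\log(\bar\rho/g_0)\in\mathcal B$.*

**Proof.** Let $V=-\log\rho$. By (P1), $V$ differs by a bounded function from a homogeneous PL function $V_\infty$. We have $V_\infty>0$ away from the origin. Otherwise $V$ would be bounded above within distance one of some ray, and $\rho$ would not be integrable.

Both $V_\infty$ and $\|\cdot\|_1$ are linear on the cones cut out by finitely many hyperplanes through the origin, including the coordinate hyperplanes. Subdivide these cones barycentrically into simplicial cones. Let $v_1,\dots,v_n$ generate the rays of the subdivision, with $\|v_j\|_1=1$, and put $a_j=V_\infty(v_j)>0$.

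Expand $y$ in the generators of a cone containing it, and give all other generators coefficient zero. This defines PL functions $\tau_j\ge0$ with

$$y=\sum_j\tau_j(y)v_j,\qquad\|y\|_1=\sum_j\tau_j(y),\qquad V_\infty(y)=\sum_ja_j\tau_j(y).$$

Define $\phi_j$ on $[0,\infty)$ by $\phi_j(0)=0$ and $\phi_j'(t)=1+(a_j-1)\min(t,1)$. Set

$$S(y)=\sum_j\phi_j(\tau_j(y))\,v_j.$$

This homeomorphism preserves each cone, and its inverse has the same form with $\phi_j^{-1}$. On a cone, $J_S$ is the product of $\phi_j'(\tau_j)$ over the generators of that cone. Since $\phi_j'(0)=1$, we may take the product over **all** $j$. This is what keeps the Jacobian continuous across cones. We obtain

$$-\log\bar\rho(z)=V(S^{-1}z)+\sum_{j=1}^n\log\phi_j'\big(\phi_j^{-1}(\tau_j(z))\big),$$

which is in $\mathcal D$ by Lemma 12(3,4). Also,

$$V_\infty(S^{-1}z)=\sum_ja_j\phi_j^{-1}(\tau_j(z))=\|z\|_1+O(1).$$

So $\log(\bar\rho/g_0)$ is a bounded member of $\mathcal D$, and hence lies in $\mathcal B$.

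To prove admissibility, replace each $\phi_j$ on $[0,1]$ by its linear interpolant on a grid of mesh $1/N$. This changes $S$ and $\log J_S$ by $O(1/N)$. The new map is a composition of $O(N)$ maps of the form

$$y\mapsto y+\beta\,(\tau_j(y)-t)_+\,v_j,\qquad\beta>-1,\quad t\ge0,$$

one for each kink. Each is a PL homeomorphism of bounded complexity which maps every line parallel to $v_j$ increasingly onto itself. By Corollary 11 the total size is $O(N)$. ∎

The next lemma uses the triangular transport of Rosenblatt (1952) and Knothe (1957).

**Lemma 15.** *Let $\bar\rho$ be a density with $\log(\bar\rho/g_0)\in\mathcal B$. There are densities $g_0=\rho_0,\rho_1,\dots,\rho_d=\bar\rho$ with Lipschitz logarithms, and admissible maps $S^{(k)}$, such that $\rho_k=(S^{(k)})^*\rho_{k-1}$.*

**Proof.** Put $r_d=\bar\rho/g_0$ and define recursively

$$r_{k-1}(y_{<k})=\int_{\mathbb R}\tfrac12e^{-|t|}\,r_k(y_{<k},t)\,dt.$$

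This is $\frac12(A_{e_k}r_k+A_{-e_k}r_k)$ evaluated at $y_k=0$. So every $r_k$ is in $\mathcal B$ and is bounded away from zero, and $r_0=1$. Let $\rho_k=g_0r_k$.

Fix $k$ and let $u=r_k/r_{k-1}\in\mathcal B$, with $c=\inf u\in(0,1]$. With $F$ the Laplace distribution function, define $\varphi$ by

$$F(\varphi(y))=\int_{-\infty}^{y_k}\tfrac12e^{-|t|}\,u(y_{<k},t)\,dt.$$

Let $S^{(k)}$ replace $y_k$ by $\varphi(y)$. Differentiation gives

$$\partial_k\varphi=u\,e^{|\varphi|-|y_k|}, \tag{6}$$

which says that $\rho_k=(S^{(k)})^*\rho_{k-1}$.

For $y_k\ge0$ we have $1-F(\varphi)=\frac12e^{-\omega}$, where $\omega=y_k-\log A_{e_k}u(y)$. Moreover $F(\varphi)\ge c/2$, so $\omega\ge-\log(2-c)$. Thus $\varphi=\Gamma(\omega)$, where $\Gamma(\omega)=\omega$ for $\omega\ge0$ and $\Gamma(\omega)=\log(2-e^{-\omega})$ for $-\log(2-c)\le\omega<0$. It follows that $\varphi-y_k$ is bounded on $\{y_k\ge0\}$.

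Extend $\Gamma$ by a constant to the left. By Lemma 12, $\varphi(y_{<k},\max(y_k,0))\in\mathcal D$. The same arguments apply on $\{y_k\le0\}$. Since

$$\varphi(y)=\varphi(y_{<k},\max(y_k,0))+\varphi(y_{<k},\min(y_k,0))-\varphi(y_{<k},0),$$

we have $\varphi\in\mathcal D$. Hence the bounded functions $\varphi-y_k$ and $|\varphi|-|y_k|$ are in $\mathcal B$. By (6), $\partial_k\varphi$ is in $\mathcal B$ and is bounded away from zero. Apply Lemma 13 with $e_k$ as the vertical direction. ∎

### B.3 Proof of Theorems 4 and 5

**Densities with logarithm in $\mathcal D$.** Suppose $\tilde S$ approximates an admissible $S$ to accuracy $\delta$, and $\log\rho'$ is $L$-Lipschitz. For any positive density $q$, the triangle inequality through $\tilde S^*\rho'$ gives

$$\Delta(\tilde S^*q,S^*\rho')\le\Delta(q,\rho')+(L+1)\delta.$$

Apply this to the $d+1$ maps of Lemmas 15 and 14, starting from $q=g_0$, and invert the resulting flow. Writing $T_\#g$ for the density of $T(Z)$ when $Z\sim g$, we obtain:

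> $(*)$ If $\rho$ is a density with $\log\rho\in\mathcal D$, then some planar flow $T$ of size $O(\varepsilon^{-d}\log^{2d}(1/\varepsilon))$ satisfies $\Delta(\rho,T_\#g_0)\le\varepsilon$.

From now on let $\rho(y)=p(E(y))\,e^{\|y\|_1}$, the target in logarithmic coordinates. Then $\Delta(p,q_{g,T,E})=\Delta(\rho,T_\#g)$.

**Regular power laws.** If $x=E(y)$ then $1+\|x\|=e^{\|y\|}$. So

$$\log p(E(y))=-(\nu+d)\|y\|+\log f(\xi(y)),\qquad\xi_j(y)=e^{(y_j)_+-\|y\|}-e^{(-y_j)_+-\|y\|}.$$

Each $\xi_j$ is in $\mathcal B$ by Lemma 12. If $f$ is Lipschitz then $\log\rho\in\mathcal D$, and $(*)$ proves Theorem 5. In general $\log f$ is a uniform limit of Lipschitz functions, so $p$ is tropical.

**Statement 1 implies 2.** Approximate $\log\rho$ uniformly within $\varepsilon$ by a PL function. Normalising it costs at most a further $\varepsilon$. So $(*)$ gives a planar flow $T_1$ with $\Delta(\rho,(T_1)_\#g_0)\le3\varepsilon$. Likewise there is $T_2$ with $\Delta(g,(T_2)_\#g_0)\le3\varepsilon$. Then $T=T_1\circ T_2^{-1}$ has $\Delta(\rho,T_\#g)\le6\varepsilon$.

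**Statement 2 implies 3.** Planar flows are PL homeomorphisms.

**Statement 3 implies 1.** Let $S=T^{-1}$. Cover $\mathbb R^d$ by finitely many closed full-dimensional polyhedra $P_i$ on which $S$ is affine, with $\log J_S=c_i$. The continuous function $\log\rho-\log g\circ S$ is within $\varepsilon$ of $c_i$ on all of $P_i$. Hence $|c_i-c_j|\le2\varepsilon$ whenever $P_i$ and $P_j$ meet.

Disjoint polyhedra are a positive distance apart. So, for large $A$, the function

$$w(y)=\max_j\,[\,c_j-A\operatorname{dist}(y,P_j)\,]$$

lies in $[c_i,c_i+2\varepsilon]$ on $P_i$. It is PL when distance is measured in the maximum norm. Thus $\log\rho$ is within $3\varepsilon$ of $w+\log g\circ S$, which is a uniform limit of PL functions. As $\varepsilon$ is arbitrary, $p$ is tropical. ∎

### B.4 Proof of Corollary 8

Let $V=-\log\rho$, extend $\gamma$ homogeneously, and fix a small $\delta>0$. Since $\gamma$ is continuous, interpolation on sufficiently narrow simplicial cones gives a PL function $\tilde\gamma$ with $|\gamma-\tilde\gamma|\le\delta\|y\|$.

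Outside some ball, $|V-\gamma|\le\delta\|y\|$. Let $\chi$ be continuous and compactly supported, with values in $[0,1]$ and equal to one on that ball. Then $\tilde V=\tilde\gamma+\chi\,(V-\tilde\gamma)$ is a uniform limit of PL functions, and $|V-\tilde V|\le2\delta\|y\|$.

Since $\rho$ decays exponentially, dominated convergence gives $\int e^{-\tilde V}\to1$ as $\delta\to0$. Apply Theorem 4 to the target whose density in logarithmic coordinates is proportional to $e^{-\tilde V}$, and use $\|y\|=\log(1+\|x\|)$. ∎

## Appendix C. Necessity of Exponential Tails

### C.1 Background

We say that a continuous function $f$ on a half-line has **slope** $b\in\mathbb R$ if $f(s+t)-f(s)\to bt$ as $s\to\infty$, locally uniformly in $t$. Summing unit increments shows that $f^\circ(s)=f(s)-bs$ then satisfies, for every $\delta>0$,

$$|f^\circ(s)-f^\circ(\tilde s)|\le\delta|s-\tilde s|+C_\delta. \tag{7}$$

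We say the slope is $+\infty$ if $f(s)/s\to\infty$. An eventually convex function has a slope in $(-\infty,\infty]$.

For a standard base, each tail $U_k(\pm t)$ is eventually monotone, so it tends to $+\infty$ by integrability. It therefore has a slope $\alpha_k^\pm\in[0,\infty]$, and this can be infinite only if the tail is convex.

### C.2 Proof of Theorem 6

If $g$ has exponential tails, each $U_k$ is a uniform limit of PL functions. Theorem 4 then shows that the infimum is zero.

Conversely, suppose $\Delta(p,q_{g,T,H})<\infty$. We show that $g$ has exponential tails. Put

$$S=T^{-1},\qquad\kappa=\nu+d,\qquad L_j=\log(1+|h_j|),\qquad m_j=\log h_j'.$$

Since $\log J_S$ is bounded, comparing densities in the coordinates $y=H^{-1}(x)$ gives

$$\sum_kU_k(S_k(y))=\kappa\max_jL_j(y_j)-\sum_jm_j(y_j)+O(1). \tag{8}$$

By continuity this holds for every $y$.

Steps 1–3 use the same operation. We restrict (8) to a plane as in (P2), subtract its value at $(s,t_0)$ from its value at $(s,t)$, and let $s\to\infty$ with $t$ fixed. The resulting $O(1)$ term is uniform in $t$.

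**Step 1: the marginal layer has finite slopes.** Fix $j$ and $i\ne j$. By (P2), $S(se_i+te_j)=sa+ta'+c$. For fixed $t$ and large $s$, the maximum in (8) is $L_i(s)$. So

$$-m_j(t)=\sum_k\big[U_k(sa_k+ta_k'+c_k)-U_k(sa_k+t_0a_k'+c_k)\big]+O(1).$$

There are three kinds of summand.

- If $a_k=0$, the summand does not depend on $s$, and has a slope in $[0,\infty]$ as a function of $t$.
- If $a_k\ne0$ and the relevant tail of $U_k$ has finite slope, the summand converges to an affine function of $t$.
- Otherwise, the summand is convex in $t$ on any given compact interval once $s$ is large.

For each $t$, the displayed equation shows that the total of the third kind is bounded as $s\to\infty$. Its upper limit is therefore a finite convex function of $t$. Thus, up to a bounded error, $-m_j$ has a slope in $(-\infty,\infty]$.

This slope cannot be positive, since then $h_j'=e^{m_j}$ would be integrable at $+\infty$ and $h_j$ would not be onto. So, up to a bounded error, $m_j$ has a slope $b_j^+\in[0,\infty)$. Also $L_j(t)=\log\int_{0}^te^{m_j}+O(1)$ for large $t$. By l'Hôpital's rule, $L_j$ has the same slope up to a bounded error. The negative half-line is treated in the same way.

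We now modify $m_j$ and $L_j$ by bounded functions so that $m_j(\pm t)$ and $L_j(\pm t)$ are continuous with slope exactly $b_j^\pm$. Equation (8) still holds. At both ends, $L_j$ still tends to infinity and $e^{m_j}$ is still not integrable.

**Step 2: the base has finite slopes.** Fix $l$, a sign, and $k\ne l$. By (P2), $T(se_k\pm te_l)=sv+tv'+c$, with $v\ne0$. Let $I=\{j:v_j=0\}$. At these points the left side of (8) is $U_k(s)+U_l(\pm t)$ plus a constant.

Choose a sequence $s\to\infty$ along which, at $t=t_0$, each $L_j(y_j)-\max_iL_i(y_i)$ converges to some $\gamma_j\in[-\infty,0]$. At least one $\gamma_j$ with $j\notin I$ is zero. For $j\notin I$, the increments of both $L_j$ and $m_j$ between $t_0$ and $t$ converge to $\beta_j(t-t_0)$, for a constant $\beta_j$. Hence

$$U_l(\pm t)=\kappa\max_{j\notin I}[\gamma_j+\beta_j(t-t_0)]-\sum_{j\notin I}\beta_jt-\sum_{j\in I}m_j(tv_j'+c_j)+O(1).$$

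The maximum is affine for large $t$, and the shifts $c_j$ have a bounded effect. So for some constant $\beta$,

$$U_l(\pm t)=\beta t-\sum_{j\in I}m_j(tv_j')+O(1),\qquad t\ge0. \tag{9}$$

In particular, every $\alpha_l^\pm$ is finite.

**Step 3: the base has positive slopes.** Suppose $\alpha_k^+=0$; the other sign is symmetric. For large $s$ we have $T(se_k)=y^0+sv$. Divide (8) along this ray by $s$. Writing $b_j$ for the slope on the side containing $v_j$, we get

$$0=\kappa\max_jb_j|v_j|-\sum_jb_j|v_j|\ge\nu\max_jb_j|v_j|.$$

So $b_j=0$ whenever $v_j\ne0$.

Choose $j$ with $e_j$ not parallel to $v$. Since $S_\infty(v)=e_k$, (P2) gives $S(y^0+sv+te_j)=se_k+ta'+c$. By injectivity, $a_l'\ne0$ for some $l\ne k$. On this plane the increments of $U_k$, and of the maximum in (8), tend to zero as $s\to\infty$. Therefore

$$\sum_{l\ne k}U_l(ta_l'+c_l)=\begin{cases}O(1)&\text{if }v_j\ne0,\\-m_j(y_j^0+t)+O(1)&\text{if }v_j=0.\end{cases}$$

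Negate both sides and exponentiate. The left side becomes integrable over $t\ge t_0$, since each $e^{-U_l}$ is a bounded density. The right side does not. This contradiction shows that every $\alpha_k^\pm$ is positive.

**Step 4: the lower order terms vanish.** Restrict (8) to the half-axis $y=\pm se_j$ and divide by $s$. The right side tends to $(\kappa-1)b_j^\pm$. The left side has a positive limit, by Step 3 and because $S_\infty(\pm e_j)\ne0$. So $b_j^\pm>0$. By (7), the integral of $e^{m_j}$ is then comparable to the value of $e^{m_j}$ at its endpoint, which gives $L_j=m_j+O(1)$.

Rescale each half-axis of $y$ so that every $b_j^\pm=1$. The map $S$ remains PL, and (8) and (9) keep their form. Write

$$m_j(t)=|t|+\mu_j(t),\qquad U_k(\pm t)=\alpha_k^\pm t+u_k(\pm t)\quad(t\ge0\text{ in the second formula}).$$

The functions $\mu_j$ and $u_k$ have slope zero at both ends. Define

$$G(y)=\max_j\big(|y_j|+\mu_j(y_j)\big)-\|y\|,\qquad D(y)=\sum_ku_k(S_k(y))+\sum_j\mu_j(y_j).$$

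By (8), $\kappa G-D$ is a PL function plus $O(1)$. It is also $o(\|y\|)$. So by (P1),

$$\kappa G=D+O(1). \tag{10}$$

Since $S$ is Lipschitz, (7) and (10) give $|G(y)-G(\tilde y)|\le\frac14\|y-\tilde y\|+C$ for all $y,\tilde y$.

We claim that the $2d$ functions $\mu_j(\pm s)$ agree up to bounded errors. Take $i\ne j$. We treat positive signs, as the other choices are identical. Let $s$ be large and suppose $r=\mu_i(s)-\mu_j(s)\ge0$. Then

$$G(se_i+se_j)=\mu_j(s)+r,$$

$$G(se_i+(s+r)e_j)=\max\{\mu_j(s),\mu_j(s+r)\}\le\mu_j(s)+\tfrac14r+C'.$$

The two points are at distance $r$. Hence $\frac34r-C'\le\frac14r+C$, so $r$ is bounded. Exchanging $i$ and $j$, and using $d\ge2$ to compare the two tails of one coordinate, proves the claim. Write $\mu(s)=\mu_1(s)$ for $s\ge0$.

The linear terms in (9) must cancel. So each tail of each $u_l$ satisfies

$$u_l(\pm t)=-\sum_{j\in I,\ v_j'\ne0}\mu(|v_j'|t)+O(1), \tag{11}$$

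where $I$ and $v'$ depend on $l$ and the sign. On the other hand, (10) at $y=se_1$ gives

$$(\kappa-1)\mu(s)=\sum_ku_k(sa_k)+O(1),\qquad a=S_\infty(e_1).$$

Substituting (11), we find finitely many constants $\theta_n>0$, possibly none, with

$$(\kappa-1)\mu(s)+\sum_n\mu(\theta_ns)=O(1). \tag{12}$$

Relation (12) is preserved by dilating $\mu$, by taking linear combinations, and by adding bounded functions. By (11), it therefore holds with $\mu(s)$ replaced by $u_l(\pm s)$. That function is eventually convex or concave, so it has a limit in $[-\infty,\infty]$. All coefficients in (12) are positive, so the limit is finite. Thus $g$ has exponential tails. ∎

### C.3 Proof of Proposition 7

Each spline layer moves points by a bounded distance, and each PL layer is Lipschitz. So $T^{-1}$ is within bounded distance of the PL homeomorphism $S$ obtained by deleting the spline layers. The log Jacobian of $T^{-1}$ is bounded. Suppose $\Delta(p,q_{g,T,H})<\infty$.

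For a Student base each $U_k$ is Lipschitz, so (8) holds for $S$. The argument of Section C.2 used only (8), and it contradicts $\alpha_k^\pm=0$.

For the Gaussian base we instead obtain

$$\tfrac12\|S_\infty(y)\|_2^2=\kappa\max_jL_j(y_j)-\sum_jm_j(y_j)+O(1+\|y\|). \tag{13}$$

The density of $Y=T(Z)$ lies between $\exp(-C-C\|y\|^2)$ and $\exp(C-\|y\|^2/C)$ for some $C$. Also, $\Pr(Y_j>t)$ is within a constant factor of the target probability of $\{x_j>h_j(t)\}$, and hence of $e^{-\nu L_j(t)}$. So $L_j(t)/t^2$ is bounded above and away from zero for large $t$.

Fix a large $A$. For large $t$, the maximum in (13) is then $L_1(At)$ at both $y=Ate_1$ and $y=Ate_1+te_2$. By (P2) and homogeneity, $S_\infty$ takes the values $Ata$ and $Ata+ta'$ at these points. Here $a,a'$ do not depend on $A$, and $a'\ne0$ because $S_\infty$ is bi-Lipschitz. Subtracting gives

$$-m_2(t)=t^2\left(A\,a\cdot a'+\tfrac12\|a'\|_2^2\right)+O(t).$$

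The left side does not depend on $A$, so $a\cdot a'=0$. But then $h_2'=e^{m_2}$ is integrable at $+\infty$, which contradicts $h_2$ being onto. ∎
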